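# The Price of Learning in Sequential Multi-hypothesis Testing in Multi-armed Bandits: Corners and Continuous Selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker samples $K$ arms from vector exponential families until it can name the true hypothesis with probability of false detection at most $\alpha$. It pays for delay and for switching. We ask how closely one policy can match, uniformly over a compact set of configurations, the best admissible policy tuned to the true configuration. This *price of learning* is always $O(\sqrt{\log(1/\alpha)})$. For two arms and arbitrary hypotheses without an indifference zone, we show that four statements are equivalent: the price is $o(\sqrt{\log(1/\alpha)})$ on every compact set; the optimal sampling strategy has a continuous selection; that strategy is unique; and the set of alternatives has no corner. The equivalence holds for any number of arms when the set of alternatives is convex or in general position, and the absence of corners is always sufficient. Continuous selection, known to be dispensable at first order, is thus exactly what second-order optimality requires in these settings. We also settle an example left open by Prabhu, Bhashyam, Gopalan and Sundaresan.

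## I. Introduction

We study the testing problem of Prabhu et al. [1]. The configuration $\eta=(\eta_1,\dots,\eta_K)$ of a bandit lies in one of the sets $\Theta_1,\dots,\Theta_M$, and the decision maker must find out which. Write $b=\log(1/\alpha)$. Let $V(\alpha,\eta)$ be the least expected cost at $\eta$ among policies whose probability of false detection is at most $\alpha$ at every configuration. A policy in this minimisation may be designed for $\eta$.

It is shown in [1] that a policy which has to learn $\eta$ can approach the growth rate of $V(\alpha,\eta)$, provided that the optimal sampling strategy has a continuous selection. The authors suggest that this assumption may be essential. They leave open whether it holds when a disc is tested against a surrounding annulus.

For the growth rate, the assumption can be avoided [2]. We ask whether it matters at a finer scale, and which hypotheses satisfy it. One geometric condition answers both questions.

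### A. Remarks on the model assumptions

1. *The benchmark.* We compare with $V(\alpha,\eta)$ itself. The usual information-theoretic bound can be too small by order $\sqrt b$, even for a tuned policy (Section VI).
2. *Uniformity.* We take the worst case over a compact set. If there are finitely many configurations, a pilot sample of size $O(\log b)$ identifies the true one reliably enough. The question therefore concerns composite hypotheses.
3. *The hypotheses.* We assume no convexity or smoothness, and arms may have zero optimal weight.

### B. Results and Methodology

*Geometry:* An optimal sampling strategy defines a relative entropy ball that touches the set of alternatives. Two different optimal strategies give two balls that touch it at a common point with different normals. Conversely, a sufficiently exposed corner produces a configuration with several optimal strategies.

*Converse:* When an admissible policy stops, it must hold nearly $b$ units of evidence against all alternatives at once. This bounds its delay below by a convex function of the noise that it has seen. Near a corner, the bound contains a bandit problem with gaps of order $b^{-1/2}$.

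*Achievability:* If the optimal strategy is unique, all good policies see almost the same noise. We collect most of the observations in a fixed block, and then make up the remaining deficit by an optimistic rule.

### C. Closely related prior works

The max-min sampling strategy goes back to Chernoff [3]. Its uniqueness is known for the best arm problem [4]. For scalar arms, Juneja and Krishnasamy [5] prove uniqueness for finite unions of half-spaces, and for convex alternatives with a unique supporting hyperplane. Their slope-matching condition is the starting point of our Proposition 4. We allow arbitrary closed sets and vector arms, and prove a converse.

Degenne and Koolen [2] obtain first-order optimality without continuity, and Degenne and Serré [6] attain the optimal first-order rate in general dominated models. Degenne, Koolen and Ménard [7] use optimism to obtain non-asymptotic bounds. These works do not compare with $V$ at order $\sqrt b$.

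For finitely many simple hypotheses, Keener [8] prices a fluctuation in the evidence by a mean sampling plan. Peng and Cheng [9, Prop. 1] obtain the $\sqrt b$ term of $V$ in that setting when the allocation is unique, by replacing random counts with deterministic ones. We use both ideas, and (9) below extends their formula to composite hypotheses.

We also use the modified GLR of [1], [10], a pilot sample as in [11], and confidence widths tuned to a horizon in the spirit of [12]. Our two-point argument is modelled on the minimax bound for two-armed bandits [13].

### D. Our contributions

- We characterise continuous selection by the absence of corners, for two arms, for convex alternatives, and in general position.
- In the same settings, we show that it holds exactly when the price of learning is $o(\sqrt b)$. Otherwise the price has order exactly $\sqrt b$ on some compact set.
- We settle the disc and annulus example.

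For $K\ge3$, the geometric characterisation leaves out sets whose corners are all degenerate. An example after Theorem 6 shows that some such restriction is necessary.

### E. Organisation of the paper

Sections II and III give the preliminaries, the model and examples. Section IV contains the converse. Section V contains the geometry, the policy and the main result. Section VI works out the disc and annulus. The supporting proofs are in the appendices.

## II. Preliminaries: Exponential Family Basics

Arm $i$ has density $\exp(\eta_i^T\mathbf T_i(x)-A_i(\eta_i))$ with respect to a fixed measure. The representation is minimal, and $\Psi_i=\{A_i<\infty\}$ is open. Then $A_i$ is smooth with positive definite Hessian, the mean map $\kappa_i=\nabla A_i$ is a diffeomorphism onto an open convex set, and the moments of $\mathbf T_i$ are locally bounded in $\eta_i$ [14].

Put $\Omega=\prod_i\Psi_i$ and $\kappa(\eta)=(\kappa_i(\eta_i))_i$. We write $\|\cdot\|$ for the Euclidean norm, $|m|=\sum_i|m_i|$, and $\mathbf 1$ for the all-ones vector. For $\eta,y\in\Omega$, the relative entropy on arm $i$ is
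$$d_i^\eta(y)=A_i(y_i)-A_i(\eta_i)-\kappa_i(\eta_i)^T(y_i-\eta_i).$$
Substitution gives
$$d_i^\theta(y)=d_i^\eta(y)-(\kappa_i(\theta_i)-\kappa_i(\eta_i))^T(y_i-\eta_i)+d_i^\theta(\eta).\tag{1}$$
Taylor's theorem and convexity along rays give, uniformly for $\eta$ in a compact set,
$$d_i^\eta(y)\ge c^{-1}\min\{\|y_i-\eta_i\|^2,\|y_i-\eta_i\|\}.\tag{2}$$
Since each $A_i$ is lower semicontinuous on the whole space, $\sum_i d_i^\eta$ has compact sublevel sets in $\Omega$.

Suppose that arm $i$ has been observed $N_i$ times, with sufficient statistics summing to $Y_i$. Set $S_i^\eta=Y_i-N_i\kappa_i(\eta_i)$. The log likelihood $\mathcal L(y)=\sum_i(y_i^TY_i-N_iA_i(y_i))$ satisfies
$$\mathcal L(\eta)-\mathcal L(y)=\sum_iN_id_i^\eta(y)-(S^\eta)^T(y-\eta).\tag{3}$$
We write $S$ for $S^\eta$ when $\eta$ is the true configuration.

Think of each arm as an infinite sequence of observations. For a deterministic vector $n$, let $S[n]$ collect the centred sums of the first $n_i$ observations of each arm $i$. At a stopping time with finite mean,
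$$E S=0,\qquad E\|S-S[n]\|^2\le c\,E|N-n|.\tag{4}$$
Indeed, given the other sequences and the policy's randomisation, $N_i$ is a stopping time for sequence $i$. The difference $S_i-S_i[n]$ is then a martingale sum with predictable coefficients $1_{\{k\le N_i\}}-1_{\{k\le n_i\}}$.

## III. Problem Model, Specific Examples, and Preview of the Main Result

### A. Problem Model

The hypotheses are nonempty sets $\Theta_1,\dots,\Theta_M\subset\Omega$, with $M\ge2$. Let $\Gamma_l$ be the closure in $\Omega$ of $\bigcup_{k\ne l}\Theta_k$. We assume that $\Theta_l\cap\Gamma_l=\emptyset$. Hypothesis $l$ has *no indifference zone* if $\Theta_l=\Omega\setminus\Gamma_l$.

A policy observes one arm at a time, stops after $\tau$ observations, and declares $\hat l$. It is *admissible*, written $\pi\in\Pi(\alpha)$, if $P_\eta(\tau<\infty,\hat l=l)\ge1-\alpha$ for all $l$ and all $\eta\in\Theta_l$. For $\eta\in\Theta_l$, let
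$$D^*(\eta)=\max_{\lambda}\ \inf_{y\in\Gamma_l}\sum_i\lambda_id_i^\eta(y),$$
where $\lambda$ ranges over probability vectors. Let $\lambda^*(\eta)$ be the set of maximisers. Assumption A of [1] says that $\lambda^*$ has a continuous selection.

### B. Corners and Examples

Let $\Gamma$ be closed in $\Omega$. A vector $v=(v_1,\dots,v_K)$ is a (proximal) *normal* at $x\in\Gamma$ if, for some $c$,
$$v^T(y-x)\le c\|y-x\|^2\quad\text{for all }y\in\Gamma.\tag{5}$$
It suffices to check (5) for $y$ near $x$.

**Definition.** The point $x$ is a *corner* if it has linearly independent normals $v,v'$ such that $v_i'=t_iv_i$ for each arm $i$, with scalars $t_i>0$. The corner is *firm* if some such pair satisfies (5) with $\|y-x\|^2$ replaced by $\sum_{i:v_i\ne0}\|y_i-x_i\|^2$.

For scalar arms, a corner is simply a point with two independent normals. This is because the normals $v+sv'$ share one sign pattern for all $s$ in a suitable positive interval.

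A corner is firm whenever every $v_i$ is nonzero, which is automatic for $K=2$. All corners of a convex set are firm, since (5) then holds with $c=0$. We say that $\Gamma$ is in *general position* if it has either no corner or at least one firm corner. For scalar Gaussian arms, almost every rotation of any closed set is in general position, since a rotated nonzero normal almost surely has no zero coordinate.

If every boundary point of $\Gamma$ lies on a piece of $C^1$ hypersurface contained in $\Gamma$, then $\Gamma$ has no corner: its normals at that point are orthogonal to the hypersurface.

- *Generalised best arm, multi-bandit best arm, and half-space identification* [1, Sec. III-B]. Here $\Theta_l$ is open and convex, and $\Gamma_l$ is its complement. The supporting hyperplanes of $\Theta_l$ show that there is no corner.
- *Threshold crossing.* For scalar arms, test $\max_i\eta_i>u$ against $\max_i\eta_i<u$, with $K\ge2$ and $u\mathbf 1\in\Omega$. The convex set $\Gamma_1$ has a firm corner at $u\mathbf 1$.
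- *Dominance.* Take two Gaussian arms of dimension $d\ge2$ with identity covariance, and $\Gamma=\{y_1\le y_2\text{ coordinatewise}\}$. Every normal has the form $(v,-v)$, so there is no corner. If the $2d$ coordinates are observed as separate arms, the same set has firm corners.

### C. Costs

A switch from arm $a$ to arm $a'$ costs $g(a,a')\in[0,\infty)$, with $g(a,a)=0$. The total cost $C(\pi)$ is $\tau$ plus the switching costs. For a compact set $Q\subset\bigcup_l\Theta_l$, define
$$V(\alpha,\eta)=\inf_{\pi\in\Pi(\alpha)}E_\eta C(\pi),\qquad
R(\alpha,Q)=\inf_{\pi\in\Pi(\alpha)}\sup_{\eta\in Q}\big[E_\eta C(\pi)-V(\alpha,\eta)\big].$$

### D. Problem statement and a preview of the main result

We want to know when the price of learning $R(\alpha,Q)$ is negligible on the scale $\sqrt b$. We will show that it is $o(\sqrt b)$ when there is no corner. A firm corner, in the absence of an indifference zone, makes it $\Theta(\sqrt b)$ for a suitable $Q$.

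## IV. The Converse (Lower Bounds on Delay)

Fix $l$, write $\Gamma=\Gamma_l$, and let $\eta^\circ\in\Omega\setminus\Gamma$. A *box* about $\eta^\circ$ is a compact set $U\subset\Omega\setminus\Gamma$ such that $\kappa(U)$ is a product of closed balls of positive radius centred at the $\kappa_i(\eta_i^\circ)$. Put $\omega(y)=1+\|y-\eta^\circ\|$.

Constants $c$ may depend on the model and the box, and may change from line to line. They do not depend on $\alpha$, on the policy, on $\eta\in U$, or on the small parameter $\delta\in(0,1)$. Constants $c_\delta$ may also depend on $\delta$. Throughout, $b$ is large.

For $\eta\in U$, say that $m\in\mathbb R_+^K$ *covers* a function $f$ at $\eta$ if $\sum_im_id_i^\eta\ge f$ on $\Gamma$. For $f$ bounded above by a multiple of $\omega$, set
$$W_\eta(f)=\min\{|m|:m\text{ covers }f\text{ at }\eta\}.$$
This is the time needed to gather the evidence $f$ if there were no noise. In particular, $T(\eta):=W_\eta(1)=1/D^*(\eta)$, and the minimisers form the set $\mathcal N(\eta)=T(\eta)\lambda^*(\eta)$. We abbreviate $T^\circ=T(\eta^\circ)$ and $\mathcal N^\circ=\mathcal N(\eta^\circ)$. Define
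$$\Phi_\eta(z)=W_\eta\big(1+z^T(\cdot-\eta)\big),\qquad
\varphi_\eta(z)=\lim_{t\downarrow0}\frac{\Phi_\eta(tz)-T(\eta)}t.$$
By Appendix A, $\Phi_\eta$ is convex and $c$-Lipschitz.

**Proposition 1.** *Let $\eta\in U\cap\Theta_l$, and let $\pi\in\Pi(\alpha)$ satisfy $E_\eta\tau\le bT(\eta)+b^{2/3}$. Take $N$ and $S$ at time $\tau$. There is a random vector $m$ that covers $1+(S/b)^T(\cdot-\eta)$ at $\eta$ and satisfies $E_\eta|bm-N|\le c\log b$. Moreover,*
$$E_\eta\,\mathrm{dist}(N/b,\mathcal N^\circ)\le\delta+c_\delta\big(\|\eta-\eta^\circ\|+b^{-1/3}\big),\tag{6}$$
*where distance is measured by $|\cdot|$.*

When $\mathcal N^\circ=\{m^\circ\}$, put
$$n_i^\delta=\lfloor b(m_i^\circ-2\delta)_+\rfloor,\qquad
\Lambda_\delta(\eta)=b\,E_\eta\Phi_\eta(S[n^\delta]/b).$$

**Corollary 2.** *For $\eta\in U\cap\Theta_l$, we have $V(\alpha,\eta)\ge bT(\eta)-c\log b$. If $\mathcal N^\circ$ is a singleton, then for each $\delta$ there is a neighbourhood of $\eta^\circ$ in $\Theta_l$ on which, for all large $b$,*
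$$V(\alpha,\eta)\ge\Lambda_\delta(\eta)-c\sqrt{\delta b}.$$

Call arm $i$ *used* at $\eta$ if $m_i>0$ for some $m\in\mathcal N(\eta)$. We call $\eta$ a *sharp tie* if $\Phi_\eta$ has a subgradient $p$ at $0$ with two properties:

- $\Phi_\eta(z)=T(\eta)+p^Tz+o(\|z\|)$ for $z$ supported on the used arms.
- For some arm $j$ with $p_j\ne0$, the coordinate $m_j$ is not constant on $\mathcal N(\eta)$.

At a sharp tie $\eta^\circ$, let $\underline m<\overline m$ be the extreme values of $m_j$ on $\mathcal N^\circ$. Fix $h$ supported on arm $j$ with $p^Th=1$, and define $\eta^\pm$ by $\kappa(\eta^\pm)=\kappa(\eta^\circ)\pm h/\sqrt b$.

**Proposition 3.** *Let $\eta^\circ$ be a sharp tie in the interior of $\Theta_l$. There is $\gamma>0$ such that, for all large $b$ and all $\pi\in\Pi(\alpha)$,*
$$E_{\eta^+}\tau+E_{\eta^-}\tau\ge2bT^\circ+(\underline m-\overline m+\gamma)\sqrt b.$$

These three results are proved in Appendix B.

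*Interpretation:* A policy tuned to $\eta^+$ gives arm $j$ the weight $\underline m$, and one tuned to $\eta^-$ gives it $\overline m$. A learner cannot reliably distinguish the two configurations before it has to stop.

## V. A Modified GLR Test with Optimistic Completion

### A. Continuous selection of the optimal sampling strategy

**Proposition 4.** *If $\Gamma$ has no corner, then $\mathcal N(\eta)$ is a singleton for every $\eta\in\Omega\setminus\Gamma$.*

**Proposition 5.** *If $\Gamma$ has a firm corner, then $\Omega\setminus\Gamma$ contains a sharp tie. No selection of $\mathcal N$ on a neighbourhood of a sharp tie is continuous at that point.*

*Proof:* See Appendix C. ∎

### B. Modified GLR statistic

Fix a positive continuous probability density $\varrho$ on $\Omega$, and set
$$\widetilde{\mathcal L}=\log\int_\Omega e^{\mathcal L(\theta)}\varrho(\theta)\,d\theta,\qquad
Z_k=\widetilde{\mathcal L}-\sup_{y\in\Gamma_k}\mathcal L(y).$$
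The observable function $f(y)=b-\widetilde{\mathcal L}+\mathcal L(y)$ is the *deficit*. Thus $Z_l\ge b$ exactly when $f\le0$ on $\Gamma$.

For all data, and uniformly for $\theta$ in a compact set, $\widetilde{\mathcal L}\ge\mathcal L(\theta)-c\log(2+|N|)$. To see this, take a ball about $\theta$ of radius proportional to $1/(1+|N|)$. Integrate over the half of it on which $(S^\theta)^T(y-\theta)\ge0$, where (3) gives $\mathcal L(y)\ge\mathcal L(\theta)-c$. Consequently,
$$f(y)\le b-\sum_iN_id_i^\theta(y)+(S^\theta)^T(y-\theta)+c\log(2+|N|).\tag{7}$$

### C. Policy

The policy $\pi(U,n)$ takes a box $U$ about $\eta^\circ\in\Theta_l$ and a vector of counts $n$.

**Step 1 (First block).** Observe each arm $i$ exactly $n_i$ times, arm by arm. Let $f$ be the resulting deficit, which is held fixed during Step 2. Set
$$H=\max\{1,W_{\eta^\circ}(f)\},\qquad r(s)=H^{1/4}s^{-3/4}.$$

**Step 2 (Optimistic completion).** Observe each arm once. Let $s_i$ count the observations of arm $i$ made so far in this step. Define $\hat\theta\in U$ by projecting each arm's average sufficient statistic from this step onto its ball. In stage $k=1,2,\dots$, do the following.

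- Put $u_i=d_i^{\hat\theta}+r(s_i)\omega$.
- Let $m^k\in\mathbb R_+^K$ minimise $|m|$ subject to $\sum_im_iu_i\ge f$ on $\Gamma$. Take the minimiser of least Euclidean norm.
- Let $t_k$ be the largest $t\le1-\sum_{k'<k}t_{k'}$ such that $tm_i^k\le s_i$ for all $i$.
- Observe each arm $i$ a further $\lceil t_km_i^k\rceil$ times, arm by arm.

The step ends when $\sum_kt_k=1$.

**Step 3 (Round robin).** Observe the arms in rounds, once each per round. Stop after the first round at which some $Z_k\ge b$, and declare that hypothesis.

### D. Main Result

**Theorem 6.** *Let $Q\subset\bigcup_l\Theta_l$ be compact.*

*(a) We always have $R(\alpha,Q)=O(\sqrt b)$.*

*(b) If $\lambda^*$ is single-valued on $Q$, then*
$$R(\alpha,Q)=o(\sqrt b).\tag{8}$$
*Moreover, for each $\eta\in Q$,*
$$V(\alpha,\eta)=\frac b{D^*(\eta)}+\sqrt b\,E\varphi_\eta(\xi)+o(\sqrt b),\tag{9}$$
*where the $\xi_i$ are independent centred Gaussian vectors with covariances $T(\eta)\lambda_i^*(\eta)\nabla^2A_i(\eta_i)$.*

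*(c) If the interior of $Q$ contains a sharp tie, then $R(\alpha,Q)=\Theta(\sqrt b)$.*

*(d) Fix $l$, and consider the following statements.*

1. *$\Gamma_l$ has no corner.*
2. *$\lambda^*$ is single-valued on $\Theta_l$.*
3. *$\lambda^*$ has a continuous selection on $\Theta_l$.*
4. *$R(\alpha,Q)=o(\sqrt b)$ for every compact $Q\subset\Theta_l$.*

*Statement 1 always implies the other three. If hypothesis $l$ has no indifference zone and $\Gamma_l$ is in general position, then all four are equivalent, and their failure gives $R(\alpha,Q)=\Theta(\sqrt b)$ for some compact $Q\subset\Theta_l$. General position is automatic when $K=2$ or $\Gamma_l$ is convex.*

*Proof:* We need two facts about the policy. They are proved in Appendices D and E.

**Proposition 7 (Admissibility).** *The policy $\pi(U,n)$ belongs to $\Pi(\alpha)$. If $|n|=O(b)$, its expected cost is $O(b)$ uniformly on $Q$, whether or not $U$ contains the true configuration.*

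**Proposition 8 (Achievability).**

*(i) For $\eta\in U\cap\Theta_l$, we have $E_\eta C(\pi(U,0))\le bT(\eta)+c\sqrt b$.*

*(ii) If $\mathcal N^\circ$ is a singleton, then for each $\delta$ there is a neighbourhood of $\eta^\circ$ in $\Theta_l$ on which, for all large $b$,*
$$E_\eta C(\pi(U,n^\delta))\le\Lambda_\delta(\eta)+c\sqrt{\delta b}.$$

*(iii) In the setting of Proposition 3, every $m\in\mathcal N^\circ$ satisfies*
$$V(\alpha,\eta^\pm)\le bT^\circ\pm m_j\sqrt b+o(\sqrt b).$$

By Corollary 2 and Proposition 8(i), every point of $Q$ has a neighbourhood in $Q$ on which one policy exceeds $V$ by $O(\sqrt b)$. Under the hypothesis of (b), Proposition 8(ii) improves this to $\varepsilon\sqrt b$, for any given $\varepsilon>0$.

To combine these policies, take a finite subcover of $Q$ and a Lebesgue number $\rho$ for it, in mean coordinates. Observe each arm $\lceil b^{1/3}\rceil$ times, and find a point of $Q$ whose mean vector is nearest to the empirical one. Choose a member of the cover containing all points of $Q$ within $\rho$ of that point. Run the corresponding policy on fresh observations.

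The combined policy is admissible. By the fourth moment bound, the chosen neighbourhood misses the truth with probability $O(b^{-2/3})$. By Proposition 7, the pilot and its failures add $O(b^{1/3})$ to the expected cost. This proves (a) and (8).

At $\eta=\eta^\circ$, the same bounds give $|V-\Lambda_\delta|\le c\sqrt{\delta b}$. The functions $z\mapsto\sqrt b\,(\Phi_\eta(z/\sqrt b)-T(\eta))$ are uniformly Lipschitz and converge to $\varphi_\eta$. Apply the central limit theorem to $S[n^\delta]/\sqrt b$, which is bounded in $L^2$. Letting $\delta\downarrow0$ gives (9).

For (c), use Proposition 8(iii) with $m_j=\underline m$ at $\eta^+$ and $m_j=\overline m$ at $\eta^-$. By Proposition 3, the excess costs of any admissible policy at these two points sum to at least $\gamma\sqrt b-o(\sqrt b)$. Together with (a), this proves (c).

For (d), Proposition 4 gives $1\Rightarrow2$, Lemma 9(c) in Appendix A gives $2\Rightarrow3$, and (b) gives $2\Rightarrow4$. Under the additional hypotheses, the failure of 1 gives a sharp tie in the open set $\Theta_l$, by Proposition 5. Then 2 and 3 fail. Part (c), applied to a box about that point, shows that 4 fails with the stated order. ∎

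*Remark (general position cannot be dropped).* Take three unit-variance Gaussian arms and
$$\Gamma=\{y_1,y_2\ge0\}\cup\{|y_1+y_3|\ge1\}.$$
The origin is a corner. For $\eta\notin\Gamma$, every optimal vector has $m_3>0$. The proof of Proposition 4 then gives, for any two optimal vectors $m,m'$, a common nearest alternative $x$ with $x_3\ne\eta_3$. This point is not in the wedge, where replacing $x_3$ by $\eta_3$ would bring it nearer. Its normals are therefore multiples of $(1,0,1)$, which forces $m_1=m_1'$ and $m_3=m_3'$. Since $|m|=|m'|$, we get $m=m'$, and there is no tie anywhere outside $\Gamma$.

## VI. The Disc and the Annulus

The open example of [1, Sec. V-A] has two unit-variance Gaussian arms, with
$$\Theta_1=\{\|\eta\|^2<1\},\qquad\Theta_2=\{1<\|\eta\|^2<2\}.$$
Both sets of alternatives have smooth boundaries. By Theorem 6, $\lambda^*$ is single-valued and continuous, and the price of learning is $o(\sqrt b)$.

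The selection is explicit. Put $a_i=|\eta_i|+\rho$ on $\Theta_1$ and $a_i=(|\eta_i|-\rho)_+$ on $\Theta_2$, where $\rho>0$ solves $a_1^2+a_2^2=1$. Then
$$D^*(\eta)=\rho^2/2,\qquad\lambda_i^*(\eta)=a_i/(a_1+a_2).$$
Indeed, the alternative $x_i=a_i\,\mathrm{sgn}(\eta_i)$, with $\mathrm{sgn}(0)=1$, shows that $D^*\le\rho^2/2$. The reverse inequality follows from
$$\sum_ia_i[(y_i-\eta_i)^2-\rho^2]=
\begin{cases}\sum_i|\eta_i|(y_i-x_i)^2+\rho(\|y\|^2-1),&\eta\in\Theta_1,\\
\sum_ia_i(y_i-x_i)^2+2\rho(1-x^Ty),&\eta\in\Theta_2.\end{cases}$$

At the centre, $\Phi_0(z)=4+2\sqrt2(|z_1|+|z_2|)$. The lower bound comes from the points $(\pm1,\pm1)/\sqrt2$. The upper bound comes from $\sqrt2|y_i|\le y_i^2+\frac12$ and $\|y\|\ge1$. Hence (9) reads
$$V(\alpha,0)=4b+8\sqrt{2b/\pi}+o(\sqrt b).$$
Even the tuned policy pays a square-root term here, and learning adds nothing to its coefficient.

## Appendix A: A Regularity Lemma

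**Lemma 9.** *Let $\eta,\theta\in U$.*

*(a) On $\Gamma$, we have $\omega\le c\sum_id_i^\theta$ and $|d_i^\theta-d_i^\eta|\le c\|\kappa_i(\theta_i)-\kappa_i(\eta_i)\|\,\omega$.*

*(b) The functional $W_\eta$ is monotone, subadditive and positively homogeneous. Also $W_\eta(\omega)\le c$ and $W_\theta(f)\le(1+c\|\theta-\eta\|)W_\eta(f)$.*

*(c) If $m$ covers $1+z^T(\cdot-\eta)$ at $\eta$, and $e=|m|\,\|\eta-\eta^\circ\|+\|z\|$, then*
$$\mathrm{dist}(m,\mathcal N^\circ)\le\delta+c_\delta(|m|-T^\circ+ce).$$

*Proof:* (a) The sets $U$ and $\Gamma$ are at positive distance, so the first bound follows from (2). The second follows from (1).

(b) The first three properties follow from the definition. By (a), $c\mathbf 1$ covers $\omega$. Also, if $m$ covers $f$ at $\eta$, then $m+c|m|\|\theta-\eta\|\mathbf 1$ covers $f$ at $\theta$. Minima are attained because the covering vectors form a nonempty closed set.

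(c) First let $\eta=\eta^\circ$ and $z=0$. By compactness, there is $\varepsilon>0$ such that covering vectors at distance at least $\delta$ from $\mathcal N^\circ$ have $|m|\ge T^\circ+\varepsilon$. For these vectors, the distance is at most
$$|m|+T^\circ\le(1+2T^\circ/\varepsilon)(|m|-T^\circ).$$
In general, apply this case to $m+ce\mathbf 1$, which covers $1$ at $\eta^\circ$ by (a), and enlarge $c$. ∎

## Appendix B: Proofs of the Converse

### A. Proof of Proposition 1

Put $F_{n,s}(y)=b-\sum_in_id_i^\eta(y)+s^T(y-\eta)$ and
$$X=\sup_{y\in\Gamma}\frac{F_{N,S}(y)_+}{1+\|y-\eta\|}\le b+\|S\|.$$
Partition $\{(n,s):|n|\le b^2,\|s\|\le b^2\}$ into at most $b^{c_0}$ cells. In each cell, the integer vector $n$ is constant and $s$ ranges over a set of diameter at most one. Let $u=(c_0+1)\log b$.

Call a cell bad if it contains a point with $F_{n,s}(y)>u(1+\|y-\eta\|)$ for some $y\in\Gamma$. By continuity, we may take $y\in\bigcup_{k\ne l}\Theta_k$. For this fixed $y$, we have $F_{n,s}(y)>u$ throughout the cell. By (3) and a change of measure,
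$$P_\eta\big((N,S)\in\text{cell},\ \hat l=l\big)\le e^{b-u}P_y(\tau<\infty,\hat l=l)\le e^{-u}.$$
Summing over bad cells and using Markov's inequality,
$$P_\eta(X>u)\le b^{-1}+\alpha+P_\eta(\tau>b^2)+P_\eta(\|S\|>b^2)\le c/b.$$
Since $E_\eta\|S\|^2\le cb$, Cauchy–Schwarz gives $E_\eta X\le c\log b$. By Lemma 9(a), the vector $m=(N+cX\mathbf 1)/b$ has the required properties.

Finally, $E_\eta|m|-T^\circ\le c(\|\eta-\eta^\circ\|+b^{-1/3})$. Taking expectations in Lemma 9(c) gives (6). ∎

### B. Proof of Corollary 2

Policies with $E_\eta\tau>bT(\eta)+b^{2/3}$ satisfy both bounds, since $\Lambda_\delta\le bT(\eta)+c\sqrt b$. For the other policies, Proposition 1 gives
$$E_\eta\tau\ge bE_\eta\Phi_\eta(S/b)-c\log b.$$
Jensen's inequality gives the first claim.

For the second, (6) gives $E_\eta|N-n^\delta|\le c\delta b$ when $\eta$ is near $\eta^\circ$ and $b$ is large. By (4), $E_\eta\|S-S[n^\delta]\|\le c\sqrt{\delta b}$. Now use the Lipschitz property of $\Phi_\eta$. ∎

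### C. Proof of Proposition 3

We have $T(\eta^\pm)=T^\circ+O(b^{-1/2})$. By the first bound just proved, we may therefore assume that Proposition 1 applies at both points.

Let $m$ be its vector at $\eta^\pm$. By (1), $m$ covers at $\eta^\circ$ the function
$$1+\Big(\frac Sb\pm\frac{m_jh}{\sqrt b}\Big)^T(\cdot-\eta^\circ)-c\Big(\frac{|m|}b+\frac{\|S\|}{b^{3/2}}\Big).$$
Using $\Phi_{\eta^\circ}(z)\ge T^\circ+p^Tz$ and $ES=0$, we obtain
$$E_{\eta^\pm}\tau\ge bT^\circ\pm\sqrt b\,E_{\eta^\pm}[N_j/b]-c\log b.\tag{10}$$

Let $\psi$ be $N_j/b$ clipped to $[\underline m,\overline m]$. By (6), replacing $N_j/b$ by $\psi$ in (10) costs $o(\sqrt b)$, uniformly over the policies considered.

Let $P_\pm$ be the laws of the stopped history. Their relative entropy is $E_{\eta^+}[N_j]\,d_j^{\eta^+}(\eta^-)\le c$, by (3) and (4). The Bretagnolle–Huber inequality $1-\mathrm{TV}(P,P')\ge\frac12e^{-D(P\|P')}$ [15, Lem. 2.6] gives
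$$E_{\eta^+}\psi-E_{\eta^-}\psi\ge-(\overline m-\underline m)\big(1-\tfrac12e^{-c}\big).$$
Adding the two cases of (10) proves the claim, with $\gamma=(\overline m-\underline m)e^{-c}/4$. ∎

## Appendix C: Corners and Ties

### A. Proof of Proposition 4

Write $d_i=d_i^\eta$ and $D^*=1/T(\eta)$. Let $\mathcal D$ be the set of $u\in\mathbb R^K$ such that some probability measure $q$ on $\Gamma$ has $\int d_i\,dq\le u_i$ for all $i$.

This set is convex and upward closed. It is also closed. Indeed, compactness of the sublevel sets of $\sum_id_i$ makes the measures attached to a convergent sequence tight, and the integrals are weakly lower semicontinuous.

If $D^*\mathbf 1\notin\mathcal D$, strict separation gives a probability vector $\lambda$ with $\inf_\Gamma\sum_i\lambda_id_i>D^*$, which is impossible. So some $q$ has $\int d_i\,dq\le D^*$ for all $i$. For every $m\in\mathcal N(\eta)$,
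$$1\le\int\sum_im_id_i\,dq\le|m|D^*=1.$$
Hence $\sum_im_id_i=1$ holds $q$-almost everywhere, and $\int d_i\,dq=D^*>0$ whenever $m_i>0$.

Suppose that $m\ne m'$ are both optimal. By passing to two interior points of the segment joining them, we may assume that they have the same support. Choose $j$ with $m_j\ne m_j'$. There is then a point $x\in\Gamma$ with
$$d_j(x)>0,\qquad\sum_im_id_i(x)=\sum_im_i'd_i(x)=1.$$
This point minimises both smooth functions over $\Gamma$. By Taylor's theorem, their negative gradients
$$v_i=m_i(\kappa_i(\eta_i)-\kappa_i(x_i)),\qquad v_i'=m_i'(\kappa_i(\eta_i)-\kappa_i(x_i))$$
are normals at $x$. On each arm they differ by a positive factor, and $v_j\ne0$.

If $v'=tv$, then $m_i'=tm_i$ whenever $d_i(x)>0$. The two displayed sums force $t=1$, which contradicts $m_j\ne m_j'$. So $v$ and $v'$ are independent, and $x$ is a corner. ∎

### B. Proof of Proposition 5

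*Construction of the tie.* Let $x,v,v'$ describe a firm corner. Put $I=\{i:v_i\ne0\}$ and $G=\sum_{i\in I}d_i^x$. Firmness, Cauchy–Schwarz and (2) show that $v^T(y-x)$ and $v'^T(y-x)$ are at most $cG(y)$ on $\Gamma$.

For small $\varepsilon>0$, set $\eta_i=x_i$ when $i\notin I$. For $i\in I$, choose $\rho_i>0$ so that
$$\kappa_i(\eta_i)=\kappa_i(x_i)+\rho_iv_i,\qquad d_i^\eta(x)=\varepsilon.$$
By continuity, this can be done with $\rho_i\to0$ as $\varepsilon\to0$. Let $m_i=\beta/\rho_i$ on $I$ and $m_i=0$ elsewhere, where $\beta$ is chosen so that $|m|=1/\varepsilon$. Fix $\varepsilon$ small. By (1), for $y\in\Gamma$,
$$\sum_im_id_i^\eta(y)=1+\beta\Big[\sum_{i\in I}\frac{d_i^x(y)}{\rho_i}-v^T(y-x)\Big]\ge1+\beta G(y).\tag{11}$$
Thus $\eta\notin\Gamma$, and $m$ covers $1$. The same argument with $v'$ and $\rho_i/t_i$ gives a covering vector $m'$ of the same total, proportional to $(t_i/\rho_i)_{i\in I}$. It differs from $m$, since $t_i$ is not constant on $I$.

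Evaluating the covering constraint at $y=x$ gives
$$\Phi_\eta(z)\ge\big(1+z^T(x-\eta)\big)/\varepsilon.$$
The same evaluation shows that $T(\eta)=1/\varepsilon$, that $m$ and $m'$ are optimal, and that the used arms are exactly those in $I$. So $p=(x-\eta)/\varepsilon$ is a subgradient, and $p_i\ne0$ on $I$.

For small $z$ supported on $I$, (2) gives $z^T(y-x)\le\beta G(y)/2+c\|z\|^2$. By (11), the vector $(1+z^T(x-\eta)+c\|z\|^2)m$ covers $1+z^T(\cdot-\eta)$. Hence $\Phi_\eta(z)=T(\eta)+p^Tz+O(\|z\|^2)$ for such $z$, and $\eta$ is a sharp tie.

*Discontinuity.* Let $\eta$ be any sharp tie, with $j,h,\underline m,\overline m$ as in Section IV. Define $\theta^t$ by $\kappa(\theta^t)=\kappa(\eta)+th$, and take any $m^t\in\mathcal N(\theta^t)$. By (1),
$$T(\theta^t)\ge\Phi_\eta(tm_j^th)-O(t^2)\ge T(\eta)+tm_j^t-O(t^2).$$

For an upper bound, fix $m\in\mathcal N(\eta)$ and $\delta$. For $|t|\le\delta$, let $m'$ attain $\Phi_\eta(tm_jh/\delta)$. The vector $m''=(1-\delta)m+\delta m'$ covers $1+tm_jh^T(\cdot-\eta)$ at $\eta$. It satisfies $|m''|=T(\eta)+tm_j+o(t)$ and $|m''-m|\le c\delta$. By (1), $m''+c\delta|t|\mathbf 1$ covers $1$ at $\theta^t$.

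Since $\delta$ is arbitrary, $tm_j^t\le tm_j+o(t)$ for every $m\in\mathcal N(\eta)$. Therefore
$$\limsup_{t\downarrow0}m_j^t\le\underline m<\overline m\le\liminf_{t\uparrow0}m_j^t.$$
As $T$ is continuous, selections of $\lambda^*$ are also discontinuous at $\eta$. ∎

## Appendix D: Proof of Proposition 7 on Admissibility

Under $\eta$, the process $e^{\widetilde{\mathcal L}-\mathcal L(\eta)}$ is a nonnegative martingale starting at one. A false declaration requires it to reach $e^b$. By Ville's inequality, this has probability at most $\alpha$. It remains to bound the duration.

*Step 2.* Whatever the true configuration, $|m^k|\le W_{\hat\theta}(f)\le cH$. Every stage except the last doubles some count $s_i=t_km_i^k\le cH$. Thus the number of stages $J$ and the final counts satisfy
$$J\le c\log(2+H),\qquad s_i\le c_1H.\tag{12}$$

*Step 3.* Work in a box containing the true $\eta$, with the set $\Gamma$ of its own hypothesis. Suppose that Step 3 begins after $n'$ observations, with $b-\mathcal L(\eta)+\mathcal L(\cdot)\le B\omega$ on $\Gamma$ for some $B\ge0$. Let $S''$ be the centred sum from the next $k$ rounds. By (7) and Lemma 9(a), the deficit after these rounds is at most
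$$\big(B+c\|S''\|+c\log(2+n'+Kk)-k/c\big)\,\omega.$$
For a large enough constant $c'$ and $k\ge c'(B+\log(2+n'))$, failure to stop forces $\|S''\|\ge k/c'$. By the fourth moment bound, this has probability at most $c/k^2$. Each round has bounded cost, so
$$E_\eta[\text{cost of Step 3}\mid\text{past}]\le c\big(B+\log(2+n')\big).\tag{13}$$

By (3), we can always take $B=c(b+\|S^\eta\|)$. Hence the policy stops almost surely and is admissible.

If $|n|=O(b)$, then (7) with $\theta=\eta^\circ$ gives $E_\eta H=O(b)$ uniformly on $Q$. Cover $Q$ by finitely many boxes. Then (4), (12) and (13) give the uniform cost bound. ∎

## Appendix E: Achievability

**Lemma 10.** *Let $\eta\in U\cap\Theta_l$ and $|n|\le b(T^\circ+1)$. Put $\bar w=E_\eta W_\eta(f)$, where $f$ is the deficit after Step 1. Then*
$$E_\eta C(\pi(U,n))\le|n|+\bar w+c\sqrt{\bar w}+c\log b.$$

*Proof:* Condition on Step 1. Put $w=W_\eta(f)$ and $\mu=\widetilde{\mathcal L}-\mathcal L(\eta)$, both taken at that time. By Lemma 9(b), $w\le cH$ and $H\le c(1+w)$.

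*Estimation error.* Let $\hat\kappa_{i,s}$ be the average of the first $s$ sufficient statistics of arm $i$ in Step 2. With $c_2$ the constant of Lemma 9(a), define
$$\Delta=\max_i\max_{s\le c_1H}\big(c_2\|\hat\kappa_{i,s}-\kappa_i(\eta_i)\|-r(s)\big)_+.$$
Projection onto the balls does not increase the error. So, in every stage,
$$d_i^\eta-\Delta\omega\le u_i\le d_i^\eta+(2r(s_i)+\Delta)\omega.\tag{14}$$
On the block $2^k\le s<2^{k+1}$, Doob's inequality bounds the fourth moment of the largest error by $c2^{-2k}$. Since $(a-r)_+\le a^4/r^3$,
$$E\Delta\le cH^{-3/4}\sum_{2^k\le c_1H}2^{k/4}\le cH^{-1/2}.\tag{15}$$

*Cost of Step 2.* Let $m$ attain $W_\eta(f)$. By (14) and the bound $\sum_iu_i\ge\omega/c$, the vector $m+c\Delta w\mathbf 1$ is feasible in every stage. Hence $|m^k|\le w+cH\Delta$.

Rounding and switching add at most $c(J+1)$. Since $\sum_kt_k=1$, (12) and (15) show that Step 2 has expected cost at most $w+c\sqrt H$.

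*Evidence gathered in Step 2.* Let $s_i^k$ be the count at the start of stage $k$, and put $\nu_i^k=\lceil t_km_i^k\rceil$. Since $\nu_i^k\le s_i^k$,
$$\sum_k\nu_i^kr(s_i^k)\le2\int_0^{c_1H}r(s)\,ds\le c\sqrt H.$$
Multiply the constraint of stage $k$ by $t_k$, sum over $k$, and use (14). With $s_i$ the final counts, we get
$$f\le\sum_is_id_i^\eta+c(\sqrt H+H\Delta)\,\omega.$$

Let $S'$ be the centred sum from Step 2, so that $E\|S'\|\le c\sqrt H$. At the end of that step, for $y\in\Gamma$,
$$b-\mathcal L(\eta)+\mathcal L(y)=f(y)+\mu-\sum_is_id_i^\eta(y)+S'^T(y-\eta)\le B\omega(y),$$
where $B=c(\sqrt H+H\Delta+\mu_++\|S'\|)$. By (13) and (15), Step 3 has expected cost at most $c(\sqrt H+\mu_++\log b)$.

Finally, average over Step 1, which makes at most $K$ switches. Use $E_\eta\mu_+\le E_\eta e^\mu=1$ and $E_\eta\sqrt w\le\sqrt{\bar w}$. ∎

### Proof of Proposition 8

(i) When $n=0$, the deficit is the constant $b$. Thus $\bar w=bT(\eta)$, and Lemma 10 applies.

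(ii) By Lemma 9, there are a neighbourhood of $\eta^\circ$ and $\varepsilon>0$ with the following property. For $\eta$ in the neighbourhood and $\|z\|\le\varepsilon$, we have $T(\eta)\le T^\circ+\delta$, and every $m$ attaining $\Phi_\eta(z)$ satisfies $|m-m^\circ|\le2\delta$. In particular, $bm\ge n^\delta$.

Take $z=S[n^\delta]/b$. On the event $\|z\|\le\varepsilon$, (7) shows that $bm-n^\delta$ covers $f-c\log b$. So, on this event,
$$W_\eta(f)\le b\Phi_\eta(z)-|n^\delta|+c\log b.$$
On the complementary event, the same inequality holds after adding $cb(1+\|z\|)$. Since $E_\eta\|z\|^2\le c/b$, the expected addition is at most $c_\delta$. Hence, for large $b$,
$$\bar w\le\Lambda_\delta(\eta)-|n^\delta|+c_\delta\log b\le c\delta b.$$
Lemma 10 gives the claim.

(iii) Fix $m\in\mathcal N^\circ$ and take $n_i=\lceil(1-\delta)bm_i\rceil$. Write $S^\circ$ for $S^{\eta^\circ}$ after Step 1. By (7),
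$$f(y)\le\delta b+(S^\circ)^T(y-\eta^\circ)+c\log b\quad\text{on }\Gamma.$$
The vector $S^\circ$ is supported on the used arms. Under $\eta^\pm$, it has mean $\pm n_jh/\sqrt b$ and second moment at most $cb$.

On the used arms, the ratio $|\Phi_{\eta^\circ}(z)-T^\circ-p^Tz|/\|z\|$ is bounded and tends to zero with $z$. Cauchy–Schwarz therefore gives, for fixed $\delta$,
$$\delta b\,E_{\eta^\pm}\Phi_{\eta^\circ}\big(S^\circ/(\delta b)\big)=\delta bT^\circ\pm n_j/\sqrt b+o(\sqrt b).$$
By Lemma 9(b), $W_{\eta^\pm}\le(1+c/\sqrt b)W_{\eta^\circ}$. Lemma 10 now yields
$$V(\alpha,\eta^\pm)\le bT^\circ\pm m_j\sqrt b+c\sqrt{\delta b}+o(\sqrt b).$$
Letting $\delta\downarrow0$ completes the proof. ∎
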